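# Calibrating Safety Signals with Isolated Trial Events: A Sharp Exchange Rate When Bias Is Independent of Effect

Claude

*Autonomous unpublished manuscript*

**Problem definition:** To correct spontaneous reports of a rare adverse drug reaction (ADR), a regulator must know how their bias is distributed and how it relates to the bias seen for common ADRs. Past trials are the natural reference, but they seldom record even one case of a rare ADR. We ask whether the correction can be learned anyway. **Methodology/results:** We study Poisson trial and report counts for many drug-ADR pairs. Relative risks and bias factors lie in a fixed interval. Relative risks are i.i.d. and independent of the biases, baseline rates, and common-ADR data, which are otherwise arbitrary. Let $n$ be the expected number of control-arm events over all pairs. For fixed report volume and finitely many common-ADR strata, the data can simulate $n^{1-\epsilon}$ new pairs, each with an unbiased trial of any fixed expected event count. This holds however thinly the $n$ events are spread, and the exponent one is optimal. We find the exact exponent when report volume and trial size grow as powers of $\log n$ below one. For fixed report volume and a fixed rule class of finite VC dimension, the minimax signaling regret under a non-analytic power loss of degree $\kappa$ has order $(\log\log n/\log n)^\kappa$. **Managerial implications:** Under these assumptions, calibration needs no negative controls, no parametric bias model, and no individually informative trial. It requires linking each isolated trial event to the report count of the same pair.

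*Key words*: Pharmacovigilance, Empirical Bayes, Comparison of Experiments.

## 1. Introduction

Regulators have two imperfect views of a rare ADR. Randomized trials are unbiased but usually contain no cases. Spontaneous reporting systems such as FAERS contain cases, but their counts mix the drug's effect with selection and reporting bias.

Bravo et al. (2024) propose measuring the bias for a *common* ADR, where trials are precise, and using it to predict the bias for the rare one. Their analysis takes the two biases to be bivariate normal with known parameters. Learning that distribution appears circular, since it calls for past drugs whose effects on rare ADRs were measured in trials. Their numerical study substitutes broad organ-class outcomes, and they name estimation as the most critical open issue. They also ask how to combine several common ADRs.

A running example shows the difficulty. Suppose each drug-ADR pair would generate four reports on average with no effect and no bias. In World I, reports are unbiased and the relative risk is $1/2$ or $3/2$ with equal probability. In World II, no drug has any effect, and reporting is biased by a factor of $1/2$ or $3/2$ with equal probability. A high count is evidence of harm in World I and means nothing in World II. Yet the report counts have the same distribution in both worlds. In both, the two trial arms also have equal expected event totals.

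Now take each trial event and look up the report count of its pair. In World II the average is four in both arms. In World I, treatment-arm events fall more often on harmful pairs, so their average is five, against four for control-arm events. With 144 events per arm, this gap is three standard errors. It remains so even if no pair has more than one event.

We show that the same linkage recovers the whole joint distribution of effects, biases, and common-ADR data, and we determine how much it is worth.

**Framework and contributions:** We assume Poisson counts and bounded relative risks and bias factors. The relative risks are i.i.d., independently of the biases, baseline rates, and common-ADR data. Within this framework, we obtain three results.

- **An exchange rate (Theorem 1).** For fixed report volume and finitely many common-ADR strata, $n$ scattered events can simulate $n^{1-\epsilon}$ unbiased trials of any fixed expected event count, jointly with the matching reports and common-ADR data. The simulation is accurate in total variation, so it applies to every bounded decision problem. We give matching upper and lower exponents.
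- **A signaling procedure (Theorem 2).** For fixed report volume, one procedure has a regret bound for every bounded loss. The number of common ADRs used in a linear rule is charged against the number of pairs, which is large, and not against the number of trial events.
- **Optimality and necessity (Theorem 3).** For fixed report volume and a fixed rule class of finite VC dimension, the procedure has the minimax order of regret for every non-analytic power loss. When pairs outnumber events polynomially, regret cannot vanish uniformly if either data source or the independence assumption is withdrawn.

## 2. Related Literature

Empirical Bayes models for report counts (DuMouchel 1999) estimate the distribution of the reporting ratio, which is the product of effect and bias. Separating the two usually relies on known null pairs (Schuemie et al. 2014) or on most effects being null (Efron 2004). Gerber et al. (2004) argue that observational evidence adds nothing under diffuse uncertainty about its bias, and Wu et al. (2026) restore its value through calibration studies. Painter et al. (2026) describe trial-based priors for individual pairs, and report that only about 6% of FAERS pairs had matching trial data.

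A second stream combines biased and unbiased estimates. Athey et al. (2020) transfer experimental information from one outcome to another, and Bibaut et al. (2024) estimate covariances of effects from many weak experiments. Closest in purpose, Ling et al. (2026) learn a bias distribution nonparametrically. Some of their guarantees allow bias and effect to be dependent, but their rates require a normal estimate of each task's bias with bounded variance. Rare ADRs do not supply such estimates. To our knowledge, ours are the first guarantees for nonparametric calibration that remain uniform as the trial information per pair tends to zero.

Our identification step belongs to the repeated-measurement tradition of Kotlarski (1967); see also Gassiat et al. (2022). Its closest antecedent is Schennach (2004), where one measurement has an independent additive error and the other need only be conditionally unbiased. Here the error is multiplicative, and a recursion for moments replaces her differential equation. Writing the recursion as a linear constraint parallels the cross-relation method of Xu et al. (1995).

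Methodologically, we use moment fitting and Hermite interpolation as in Wu and Yang (2020), and moment-matching lower bounds as in Lepski et al. (1999). Tian et al. (2017) show how few observations per unit limit what can be learned about a population. The scale $\log\log n/\log n$ is known for Poisson mixtures without bias (Miao et al. 2024). Choosing a rule by its estimated value follows Kitagawa and Tetenov (2018) and Chen et al. (2025). The latter treat linear payoffs and unbiased observations, including Poisson counts.

## 3. Model

### 3.1. Statistical model

The regulator has a *library* of $M$ drug-ADR pairs. Pair $i$ has an unknown relative risk $\theta_i$, an unknown bias factor $\beta_i$, and an unknown expected control-arm count $\lambda_i\in[0,1]$. Given these quantities and the covariates below, the regulator observes independent counts

$$Y_{0i}\sim\mathrm{Poi}(\lambda_i),\qquad Y_{1i}\sim\mathrm{Poi}(\lambda_i\theta_i),\qquad N_i\sim\mathrm{Poi}(B\beta_i\theta_i).\tag{1}$$

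These are the control-arm events, treatment-arm events, and spontaneous reports. The known number $B\ge1$ is the report volume. Bounded differences in volume between pairs are absorbed in $\beta_i$.

The regulator also observes a covariate $Z_i\in\mathcal Z$. The leading example is the vector of discrepancies between FAERS and trial estimates for the drug's common ADRs. The key measure of trial information is

$$n:=\sum_{i=1}^M\lambda_i\in(0,M].$$

**3.1.1. Structural assumptions.** The following hold unless stated otherwise.

ASSUMPTION 1. *For a known $A>1$, all $\theta_i$ and $\beta_i$ lie in $I:=[1/A,A]$.*

ASSUMPTION 2. *Given the array $(\lambda_i,\beta_i,Z_i)_{i\le M}$, the $\theta_i$ are i.i.d. from an unknown distribution $G$.*

Assumption 2 retains the independence of bias and effect in Bravo et al. (2024), with an unknown $G$ in place of their vague prior. We treat the array as fixed, and call it together with $G$ a *configuration*. Biases may therefore be shared across pairs and related to baseline rates or common ADRs in any way.

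### 3.2. Decision framework

We study the post-approval signaling decision. Let $w(\theta)$ be the Type II cost minus the Type I cost at relative risk $\theta$, that is, the saving from raising a signal. It is bounded and measurable, and $\|w\|$ denotes its supremum norm on $I$.

Let $\mathcal C$ be a class of subsets of $\mathcal Z$ that contains $\emptyset$ and $\mathcal Z$ and has VC dimension $v<\infty$. A *rule* is a sequence $\pi=(E_0,E_1,\dots)$ in $\mathcal C$. It signals a pair with $j$ reports if its covariate lies in $E_j$. Linear thresholds on $d$ common ADRs give $v=d+1$. If $\mathcal Z$ is finite, $\mathcal C$ may contain all subsets, and the Bayes rule based on $(N,Z)$ is then included.

The value of a rule is

$$W(\pi):=\frac1M\sum_{i}\mathbb E\big[w(\theta_i)\mathbf 1\{Z_i\in E_{N_i}\}\big],$$

and its *regret* is $\max_{\pi'}W(\pi')-W(\pi)$. For a rule chosen from data, we evaluate the function $W$ at that rule. The *minimax regret* $\mathcal R$ is the smallest worst-case expected regret over configurations with the given $M$ and $n$.

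DEFINITION 1 (POWER LOSS). For $\kappa\ge0$ and $c_{\rm I},c_{\rm II}>0$, let $w(\theta)=c_{\rm II}(\log\theta)^\kappa$ for $\theta>1$, $w(\theta)=-c_{\rm I}|\log\theta|^\kappa$ for $\theta<1$, and $w(1)=0$. This loss is *non-analytic* unless $\kappa$ is an odd integer and $c_{\rm I}=c_{\rm II}$.

These are the $\mu^k$-losses of Bravo et al. (2024).

### 3.3. Proposed calibration approach

Write $g_k(H)=\int\theta^k\,dH$ and $g_k=g_k(G)$. With $(x)_k=x(x-1)\cdots(x-k+1)$, define

$$R_{ik}:=\frac{(N_i)_k}{B^k},\qquad U_{ak}:=\sum_iY_{ai}R_{ik}\quad(a=0,1),\qquad \Gamma_k:=\Big(1+\frac kB\Big)^k.$$

Since $\mathbb E[R_{ik}\mid\theta_i]=(\beta_i\theta_i)^k$,

$$\mathbb EU_{ak}=g_{k+a}\sum_i\lambda_i\beta_i^k,\qquad\text{so}\qquad\frac{\mathbb EU_{1k}}{\mathbb EU_{0k}}=\frac{g_{k+1}}{g_k}.\tag{2}$$

The reports supply $k$ powers of the relative risk and a single treatment-arm event supplies one more. The control arm cancels all biases and baseline rates. Starting from $g_0=1$, identity (2) determines every moment of $G$.

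**Step 1: Effects.** Over distributions $H$ on $I$, choose

$$\hat G\in\arg\min_H\ \max_{k\ge0}\ \frac{|U_{1k}\,g_k(H)-U_{0k}\,g_{k+1}(H)|}{\omega_k},\qquad\omega_k:=(2A^3)^k\sqrt{\Gamma_k}.\tag{3}$$

Only $k\le\max_iN_i$ contribute, so this is a linear program in $H$ with finitely many constraints. Put $\hat g_k=g_k(\hat G)$.

**Step 2: Biases.** For $E\subseteq\mathcal Z$, define

$$f_k(E):=\frac1M\sum_{i:Z_i\in E}\beta_i^k,\qquad T_k(E):=\frac1M\sum_{i:Z_i\in E}R_{ik}.$$

Because $\mathbb ET_k(E)=g_kf_k(E)$, we estimate $f_k(E)$ by $\hat f_k(E):=T_k(E)/\hat g_k$. This step uses every pair, including those with no trial event.

**Step 3: Signals.** Let $\nu_{jk}=(-1)^{k-j}/(j!(k-j)!)$, so that $e^{-x}x^j/j!=\sum_{k\ge j}\nu_{jk}x^k$. Then

$$W(\pi)=\sum_{j\ge0}\sum_{k\ge j}\nu_{jk}B^kf_k(E_j)\int w(\theta)\theta^k\,dG.\tag{4}$$

Define $\hat W$ by substituting $\hat f_k$ and $\hat G$, and let $\hat\pi$ maximize $\hat W$.

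### 3.4. Audit benchmark

Our benchmark is the data set that a regulator would like to have. An *audit* consists of $m$ i.i.d. records, independent of the library. For each record, draw $i$ uniformly from $\{1,\dots,M\}$ and draw a new $\theta\sim G$. Then reveal $Z_i$ and the conditionally independent counts

$$N\sim\mathrm{Poi}(B\beta_i\theta),\qquad V\sim\mathrm{Poi}(L\theta).$$

Here $V$ comes from an unbiased trial with a known baseline of $L\ge1$ expected events.

Suppose $\mathcal Z$ consists of $S$ strata. A *simulator* turns the library into $m$ synthetic records. Its error is the total variation distance between the laws of (library, synthetic records) and (library, audit), maximized over configurations with the given $M$ and $n$. Let $\mathfrak d$ be the infimum of this error over simulators, a deficiency in the sense of Le Cam (1964). In any decision problem with loss in $[0,1]$, the audit can lower the optimal risk by at most $\mathfrak d$.

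## 4. Analytical Results

We first control the estimated moments, then compare the library with an audit, and finally turn to signaling. Proofs are in the appendix.

### 4.1. Value of isolated events

LEMMA 1. *In every configuration there is a random variable $\delta$ with $\mathbb E\delta^2\le11A^4/n$ such that $|\hat g_k-g_k|\le(4A^8)^k\sqrt{\Gamma_k}\,\delta$ for all $k\ge0$.*

The trials enter this bound only through $n$. It does not matter how the events are divided among pairs.

THEOREM 1. *Let Assumptions 1 and 2 hold, with $S$ strata.*

*(a) There is a simulator that, for every $\alpha\in(0,1)$, has error at most*

$$\sqrt m\,\Big(\frac1n+\frac SM\Big)^{\alpha/2}\exp\Big\{C_\alpha B\Big(1+\frac LB\Big)^{1/(1-\alpha)}\Big\},\tag{5}$$

*where $C_\alpha$ depends only on $\alpha$ and $A$.*

*(b) Fix $A$ and let $n\to\infty$ with $M\ge n$ and $S=O(M/n)$. Let $B=(\log n)^{b+o(1)}$, $L=(\log n)^{\gamma+o(1)}$, and $m=n^{\xi+o(1)}$, where $b,\gamma\in[0,1)$. Put*

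$$\xi^*:=\min\Big\{1,\ \frac{1-\gamma}{1-b}\Big\}.$$

*If $\xi<\xi^*$, then $\mathfrak d\to0$. If $\xi>\xi^*$, then $\liminf\mathfrak d\ge1/2$.*

For fixed $B$ and $L$, the threshold is $\xi^*=1$. To interpret it, imagine regrouping the $n$ scattered events into trials of $L$ events each. This would give $n/L$ informative trials. Biased reports achieve the same exponent without any regrouping.

This conversion extends up to the scale of the reports, since $\xi^*=1$ whenever $\gamma\le b$. Trials on a larger scale reveal finer features of $G$, and the exponent falls accordingly. The number of common-ADR strata may be as large as the number of pairs per event without changing the exponent.

### 4.2. Performance of the signaling rule

Let $\mathcal E_K(w)$ be the best uniform approximation error of $w$ on $I$ by polynomials of degree at most $K$.

THEOREM 2. *Let Assumptions 1 and 2 hold. There is a constant $C$, depending only on $A$ and $B$, such that both the expected regret of $\hat\pi$ and $\mathbb E\sup_\pi|\hat W(\pi)-W(\pi)|$ obey the following bounds.*

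*(a) For every bounded $w$ and every $K\ge0$, they are at most*

$$C\Big[\mathcal E_K(w)+\|w\|\Big(C^K\sqrt{K!/n}+\sqrt{v/M}\Big)\Big].$$

*(b) If $G$ has finite support and $w$ is twice continuously differentiable near each support point, they are at most $C'/\sqrt n+C\|w\|\sqrt{v/M}$, where $C'$ depends only on $A,B,G,w$.*

The procedure needs neither $K$ nor the size of the support. Combining $d$ common ADRs linearly costs order $\sqrt{d/M}$, because the scarce trial events are used only to learn the one-dimensional distribution $G$. Taking $w(\theta)=\mathbf 1\{\theta\le\theta_0\}$ in part (b), with $\theta_0$ outside the support, estimates the false-signal frequency of all rules simultaneously.

### 4.3. Optimality and necessity

THEOREM 3. *Fix $A$, $B$, and a non-analytic power loss, and put $r_x=(\log\log x/\log x)^\kappa$. There are $c,C>0$ such that (a) and (b) hold for all sufficiently large $n$ and all $M\ge n$.*

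*(a) Under Assumptions 1 and 2, $c\,r_n\le\mathcal R\le C(r_n+\sqrt{v/M})$. The rule $\hat\pi$ attains the upper bound.*

*(b) Even if every $\beta_i$ is known, the minimax regret is at least $c\,r_M$.*

*(c) Fix $\epsilon>0$ and let $n\to\infty$ with $M\ge n^{1+\epsilon}$. The minimax regret stays bounded away from zero in each of these cases: the rule is chosen without the trial counts; the rule is chosen without the report counts; or $\beta_i$ is allowed to depend on $\theta_i$.*

The worst-case rate is slow, but unknown bias is not the cause. When $v$ is fixed and $M$ is polynomial in $n$, revealing every bias would leave the order unchanged. For lump-sum losses ($\kappa=0$), regret cannot vanish uniformly even with known biases, because effects can lie arbitrarily close to the jump.

## 5. Discussion and Conclusions

When bias is independent of effect, the apparent circularity in cross-ADR debiasing can be broken. No past trial needs to have measured a rare effect.

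The lowest orders of (2) also identify the parameters in the model of Bravo et al. (2024), since the identity itself needs only finite moments. Suppose pairs are i.i.d., $\theta$ is independent of $(\lambda,\beta,Z)$, and $(\log\beta,Z)$ is bivariate normal. With $f_k=\mathbb ER_{ik}/g_k$, the lognormal moment formulas give

$$\mathbb E\log\beta=\log\frac{f_1^2}{\sqrt{f_2}},\qquad \mathrm{Var}(\log\beta)=\log\frac{f_2}{f_1^2},\qquad \mathrm{Cov}(\log\beta,Z)=\frac{\mathrm{Cov}(N,Z)}{\mathbb EN}.$$

Our upper bounds also tolerate some generalization bias. Multiplying each treatment-arm mean by an independent factor with mean one and bounded variance changes only the constant in Lemma 1.

The main limitation is Assumption 2. It fails if harmful drugs attract extra reporting, and Theorem 3(c) shows that it cannot simply be dropped. It is partly testable, because the ratios in (2) must agree across common-ADR strata. The library must also be selected without looking at the counts, and single events must be recorded.

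Our rate results assume bounded biases, and their constants grow exponentially in $B$. They are therefore informative for pairs with few reports. We have not evaluated the procedure on FAERS data. Such an evaluation, and sharp rates for unbounded biases, remain open.

## Appendix A: Estimated moments

In Appendices A–C, $C$ denotes a constant that depends only on $A$ and may change between lines. For $X\sim\mathrm{Poi}(x)$,

$$\mathbb E\big[(X)_k^2\big]=\sum_{l=0}^k\binom kl^2l!\,x^{2k-l}\le x^k(x+k)^k,\tag{6}$$

because $\binom kl l!\le k^l$. Together with $(B+k)^k/k!\le e^{B+k}$, this gives

$$\mathbb E[R_{ik}^2\mid\theta_i]\le A^{4k}\Gamma_k,\qquad\Gamma_k\le e^{B+k}\,k!/B^k.\tag{7}$$

Note that $\Gamma_k$ is increasing in $k$.

**Proof of Lemma 1.** Put $e_{ak}=(U_{ak}-\mathbb EU_{ak})/n$. We have $\mathbb E[Y_{ai}^2\mid\theta_i]\le2A^2\lambda_i$. The pairs are independent, and $Y_{ai}$ is independent of $N_i$ given $\theta_i$. Hence $\mathbb Ee_{ak}^2\le2A^{4k+2}\Gamma_k/n$. Define

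$$\delta:=\sup_{k\ge0}A^{k+1}(|e_{0k}|+|e_{1k}|)/\omega_k.$$

Bounding the squared supremum by a sum gives $\mathbb E\delta^2\le(8A^4/n)\sum_k4^{-k}\le11A^4/n$.

Let $u_k=n^{-1}\sum_i\lambda_i\beta_i^k\ge A^{-k}$. By (2), every $H$ on $I$ satisfies

$$\Big|\frac{U_{1k}g_k(H)-U_{0k}g_{k+1}(H)}n-u_k\big(g_{k+1}g_k(H)-g_kg_{k+1}(H)\big)\Big|\le\delta\omega_k.$$

Taking $H=G$ shows that the minimum in (3) is at most $n\delta$. Taking $H=\hat G$ then gives $u_k|g_{k+1}\hat g_k-g_k\hat g_{k+1}|\le2\delta\omega_k$. Divide by $u_kg_kg_{k+1}\ge A^{-3k-1}$ to obtain

$$\Big|\frac{\hat g_{k+1}}{g_{k+1}}-\frac{\hat g_k}{g_k}\Big|\le2A(2A^6)^k\sqrt{\Gamma_k}\,\delta.$$

Since $\hat g_0=g_0=1$, summing over $k<s$ and multiplying by $g_s\le A^s$ yields $|\hat g_s-g_s|\le2A(2A^7)^s\sqrt{\Gamma_s}\,\delta$. This implies the claim for $s\ge1$, and the case $s=0$ is trivial. ∎

Because $\hat g_k\ge A^{-k}$ and $f_k(E)\le A^kf_0(E)$, we also have

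$$|\hat f_k(E)-f_k(E)|\le A^k|T_k(E)-\mathbb ET_k(E)|+A^{2k}f_0(E)|\hat g_k-g_k|.\tag{8}$$

## Appendix B: Libraries that are hard to distinguish

The first lemma is standard duality.

LEMMA 2. *If $w$ is bounded and $\mathcal E_K(w)>0$, there are distributions $P_1,P_2$ on $I$ with equal moments up to order $K$ and $\int w\,d(P_1-P_2)\ge\mathcal E_K(w)$.*

**Proof.** By compactness in the space of polynomials, $\mathcal E_K(w)$ is the supremum of the best approximation errors on finite subsets of $I$. Choose a subset on which this error is at least $\mathcal E_K(w)/2$. Linear programming duality gives a signed measure $\sigma$ of norm one on that subset which annihilates polynomials of degree at most $K$ and has $\int w\,d\sigma\ge\mathcal E_K(w)/2$. Take $P_1=2\sigma_+$ and $P_2=2\sigma_-$. ∎

Now let $G_1,G_2$ be distributions on $I$ with equal moments up to order $K$. Set all $\lambda_i=\lambda:=n/M$ and all $Z_i$ equal. In scenario $t\in\{1,2\}$, draw the effects from $G_t$. We use three constructions of the biases.

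- *Swapped:* the $\beta_i$ are i.i.d. from $G_{3-t}$, independently of the effects. Each scenario is then a mixture of configurations.
- *Unbiased:* $\beta_i=1$.
- *Masking:* $\beta_i=1/\theta_i$. This construction violates Assumption 2.

Write $\tau_K(x)=\sum_{s>K}x^s/s!\le e^x\big(ex/(K+1)\big)^{K+1}$.

LEMMA 3. *The total variation distance between the two library distributions is at most:*

*(i) $n\tau_K(4A^2B)$ in the swapped construction, and zero if trial counts are deleted;*

*(ii) $M\tau_K(4AB)$ in the unbiased construction, and $M\tau_K(2A\lambda)$ if report counts are deleted;*

*(iii) $M\tau_K(2A\lambda)$ in the masking construction.*

**Proof.** The pairs are i.i.d. and the control counts are uninformative. It suffices to bound the distance for one pair $(N,Y_1)$ and multiply by $M$.

(i) The product $\beta\theta$ has the same law in both scenarios, and hence so does $N$. Let $p_t(j,y)$ be the probability of $(N,Y_1)=(j,y)$. Since the marginals of $N$ agree, the distance is at most $\sum_j\sum_{y\ge1}|p_1(j,y)-p_2(j,y)|$. Moreover,

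$$p_t(j,y)=\sum_{k\ge j,\ s\ge y}\nu_{jk}\nu_{ys}B^k\lambda^s\,g_{k+s}(G_t)\,g_k(G_{3-t}).$$

The moment products agree when $k+s\le K$, and otherwise differ by at most $A^{2k+s}$. Using $\sum_j|\nu_{jk}|=2^k/k!$ and $\lambda^s\le\lambda$ for $s\ge1$, the distance is at most

$$\lambda\sum_{k+s>K}\frac{(2A^2B)^k(2A)^s}{k!\,s!}=\lambda\tau_K(2A^2B+2A)\le\lambda\tau_K(4A^2B).$$

(ii)–(iii) The same expansion shows that the two mixtures of $\mathrm{Poi}(x\theta)$ are within $\tau_K(2Ax)$. In the unbiased construction, $N+Y_1$ is sufficient, with $x=B+\lambda\le2B$. If reports are deleted or masked, only $Y_1$ is informative, with $x=\lambda$. ∎

## Appendix C: Proof of Theorem 1

### C.1. The simulator

Discard empty strata and write $f_k(z)=f_k(\{z\})$. Put $\eta=1/n+S/M$ and $\Lambda=B+L$. Define

$$q_{ks}(z)=f_k(z)g_{k+s},\qquad\hat q_{ks}(z)=\min\{\hat f_k(z),A^kf_0(z)\}\,\hat g_{k+s},$$

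and let $D_{ks}=\sum_z(\hat q_{ks}(z)-q_{ks}(z))^2/f_0(z)$.

Both $q_{ks}(z)$ and $\hat q_{ks}(z)$ lie in $[0,A^{2k+s}f_0(z)]$, so $D_{ks}\le A^{4(k+s)}$. Truncating $\hat f_k(z)$ cannot increase its error, and $\mathrm{Var}\,T_k(\{z\})\le f_0(z)A^{4k}\Gamma_k/M$ by (7). Lemma 1 and (8) therefore give

$$\mathbb E(\hat q_{ks}(z)-q_{ks}(z))^2\le C^{k+s+1}\Gamma_{k+s}\Big(\frac{f_0(z)^2}n+\frac{f_0(z)}M\Big).$$

Since $\sum_zf_0(z)=1$, the two bounds combine to

$$\mathbb ED_{ks}\le C^{k+s+1}\min\{1,\eta\Gamma_{k+s}\}.\tag{9}$$

The law of one audit record $(N,Z,V)$ is

$$Q(j,z,l)=\sum_{k\ge j,\ s\ge l}\nu_{jk}\nu_{ls}B^kL^sq_{ks}(z).$$

Define $\hat Q$ in the same way from $\hat q$. These series converge absolutely, also when summed over $(j,z,l)$. Since $\sum_j\nu_{jk}=\mathbf 1\{k=0\}$ and $\hat q_{00}(z)=f_0(z)$, the signed measure $\hat Q$ has total mass one.

Assumption 1 gives

$$Q(j,z,l)\ge f_0(z)\,e^{-A^2\Lambda}A^{-2(j+l)}\frac{B^jL^l}{j!\,l!}.$$

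The Cauchy–Schwarz inequality gives

$$(\hat Q-Q)^2(j,z,l)\le\Big(\frac{B^jL^l}{j!\,l!}\Big)^2e^{\Lambda}\sum_{k\ge j,\ s\ge l}\frac{B^{k-j}L^{s-l}}{(k-j)!\,(s-l)!}\,(\hat q_{ks}(z)-q_{ks}(z))^2.$$

Divide, sum over $(j,z,l)$, and apply the binomial theorem in $j$ and $l$:

$$\chi^2:=\sum\frac{(\hat Q-Q)^2}Q\le e^{2A^2\Lambda}\sum_{k,s\ge0}\frac{(1+A^2)^{k+s}B^kL^s}{k!\,s!}D_{ks}.$$

Group terms by $t=k+s$. By (9), the inequality $\min\{1,x\}\le x^\alpha$, and (7),

$$\mathbb E\chi^2\le e^{C\Lambda}\sum_{t\ge0}\frac{(C\Lambda)^t}{t!}(\eta\Gamma_t)^\alpha\le\eta^\alpha e^{C\Lambda}\sum_{t\ge0}\frac{(C\Lambda/B^\alpha)^t}{(t!)^{1-\alpha}}.$$

For $p\in(0,1)$ and $x>0$,

$$\frac{x^t}{(t!)^p}=2^{-t}\Big(\frac{(2x)^{t/p}}{t!}\Big)^p\le2^{-t}\exp\{p(2x)^{1/p}\}.$$

Take $p=1-\alpha$, and note that $(\Lambda/B^\alpha)^{1/p}=B(\Lambda/B)^{1/p}\ge\Lambda$. We obtain

$$\mathbb E\chi^2\le\eta^\alpha\exp\{C_\alpha B(1+L/B)^{1/(1-\alpha)}\}.\tag{10}$$

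The simulator draws $m$ records from $\tilde Q$, the normalized positive part of $\hat Q$. We have $\|\hat Q_+^{1/2}-Q^{1/2}\|_2^2\le\chi^2$. Normalizing a nonzero vector at most doubles its distance to a unit vector, so $\|\tilde Q^{1/2}-Q^{1/2}\|_2^2\le4\chi^2$. This squared Hellinger distance is subadditive over products and dominates squared total variation. The simulator's error is thus at most $2\sqrt{m\,\mathbb E\chi^2}$, and (10) proves (a).

### C.2. The threshold

If $\xi<\xi^*$, choose $\alpha\in(\xi,\xi^*)$. Then

$$B(1+L/B)^{1/(1-\alpha)}=(\log n)^{b+(\gamma-b)_+/(1-\alpha)+o(1)}=o(\log n).$$

Since $\eta=O(1/n)$, the bound (5) is $n^{(\xi-\alpha)/2+o(1)}\to0$.

For the converse, any two mixtures of configurations satisfy

$$\mathrm{TV}(\text{audits})\le2\mathfrak d+\mathrm{TV}(\text{libraries}),$$

by the triangle and data-processing inequalities. It suffices to make the left side tend to one and the last term tend to zero.

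*Case $\xi>1$.* Put $\sigma=(nm)^{-1/4}$. Compare $\theta_i=\beta_i=1$ with $\theta_i=1+\sigma$ and $\beta_i=1/(1+\sigma)$. The report laws agree, and the Kullback–Leibler divergence between the libraries is at most $n\sigma^2\to0$. The audit totals of $V$ are $\mathrm{Poi}(mL)$ and $\mathrm{Poi}(mL(1+\sigma))$. They separate because $mL\sigma^2\to\infty$.

*Case $\xi>(1-\gamma)/(1-b)$.* Choose $\epsilon>0$ with $(1+\epsilon)(1-\gamma)/(1-b)<\xi$, and put

$$K=\Big\lceil\frac{(1+\epsilon)\log n}{(1-b)\log\log n}\Big\rceil.$$

Chebyshev's theorem gives $\mathcal E_K(\theta^{K+1})=2(|I|/4)^{K+1}$. By Lemma 2, there are $G_1,G_2$ that agree to order $K$ and whose moments of order $K+1$ differ by at least $n^{-o(1)}$. In the swapped construction, Lemma 3 bounds the library distance by $n^{-\epsilon+o(1)}$.

In scenario $t$, the audit values of $V$ are i.i.d., and the average of $(V)_{K+1}/L^{K+1}$ has mean $g_{K+1}(G_t)$. By (6), its variance is at most

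$$\frac{A^{2K+2}}m\Big(1+\frac{K+1}L\Big)^{K+1}=n^{(1+\epsilon)(1-\gamma)/(1-b)-\xi+o(1)}.$$

This is polynomially small, so Chebyshev's inequality separates the audits. ∎

## Appendix D: Proof of Theorem 2

Constants may now depend on $B$ as well. We use a standard maximal inequality. For independent square-integrable $X_i$ and fixed $Z_i$,

$$\mathbb E\max_{E\in\mathcal C}\Big|\sum_{i:Z_i\in E}(X_i-\mathbb EX_i)\Big|\le C_0\Big(v\sum_i\mathbb EX_i^2\Big)^{1/2},$$

with $C_0$ universal. It follows from symmetrization, chaining, and the VC entropy bound (van der Vaart and Wellner 1996, Lemma 2.3.6, Corollary 2.2.8, and Theorem 2.6.4). Combined with (7), (8), and Lemma 1, it yields

$$\mathbb E\max_{E\in\mathcal C}|\hat f_k(E)-f_k(E)|\le C^{k+1}\sqrt{k!}\,\big(\sqrt{v/M}+1/\sqrt n\big).\tag{11}$$

By (4),

$$\sup_\pi|\hat W(\pi)-W(\pi)|\le\sum_{k\ge0}\frac{(2AB)^k}{k!}\Big[\|w\|\max_{E\in\mathcal C}|\hat f_k(E)-f_k(E)|+\Big|\int w\,\theta^k\,d(\hat G-G)\Big|\Big].\tag{12}$$

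The regret of $\hat\pi$ is at most twice the left side. Since $\sum_kC^k/\sqrt{k!}<\infty$, inequality (11) bounds the expected contribution of the first term by $C\|w\|(\sqrt{v/M}+1/\sqrt n)$.

For the second term, let $p$ be a polynomial of degree at most $K$. Bernstein's growth inequality bounds $|p|$ on the complex unit circle by $C^K\|p\|$. By Cauchy's estimate, its absolute coefficients therefore sum to at most $C^K\|p\|$, with a larger $C$. Lemma 1, (7), and $(k+K)!\le2^{k+K}k!\,K!$ give

$$\Big|\int p\,\theta^k\,d(\hat G-G)\Big|\le\|p\|\,C^{k+K+1}\sqrt{k!\,K!}\ \delta.\tag{13}$$

(a) Take $p$ to be a best approximation of $w$, so that $\|p\|\le2\|w\|$. The remainder $w-p$ contributes at most $2A^k\mathcal E_K(w)$ to the integral in (12). Summing over $k$ and taking expectations proves (a).

(b) Let $x_1,\dots,x_r$ be the support of $G$. Let $p$, of degree at most $2r-1$, match $w$ and $w'$ at these points, and put $q(\theta)=\prod_l(\theta-x_l)^2$. Then $|w-p|\le C'q$ on $I$, by Taylor's theorem near the support and boundedness elsewhere. Both $w-p$ and $q$ vanish on the support, so

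$$\Big|\int(w-p)\theta^k\,d(\hat G-G)\Big|\le C'A^k\int q\,d\hat G=C'A^k\int q\,d(\hat G-G).$$

Apply (13) to the fixed polynomials $p$ and $q$, and sum in (12). ∎

## Appendix E: Proof of Theorem 3

Constants may now also depend on the loss. We use two classical facts (DeVore and Lorentz 1993).

- *Jackson's theorem.* Say that a function has smoothness $s>0$ if its derivative of order $\lceil s\rceil-1$ is Hölder of order $s-\lceil s\rceil+1$. For $K\ge1$, its error $\mathcal E_K$ is at most $CK^{-s}$ times the corresponding Hölder norm.
- *Bernstein's inequality.* A polynomial $p$ of degree $K$ satisfies $|p^{(r)}|\le CK^r\|p\|$ on any fixed compact subinterval of the interior of $I$.

LEMMA 4. *For a non-analytic power loss and all large $K$,*

$$cK^{-\kappa}\le\mathcal E_K(w)\le CK^{-\kappa}.$$

*Moreover, $\mathcal E_K\big(w\cdot(\varphi-\varphi(1))\big)\le CK^{-\kappa-1}$, uniformly over smooth $\varphi$ with $\|\varphi^{(r)}\|\le(AB)^r$ for all $r\ge0$.*

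**Proof.** Write $w(\theta)=h(\theta-1)\psi(\theta)$, where $h$ is positively homogeneous of degree $\kappa$ and $\psi(\theta)=(\log\theta/(\theta-1))^\kappa$ is smooth with $\psi(1)=1$. The function $xh(x)$ has smoothness $\kappa+1$. The quotient $(\varphi(\theta)-\varphi(1))/(\theta-1)$ has derivatives bounded uniformly in $\varphi$. Jackson's theorem gives the last claim.

If $\kappa=0$, the first claim follows from boundedness and the jump at 1. Let $\kappa>0$. Then $h$ has smoothness $\kappa$, which gives the upper bound.

For the lower bound, fix an integer $r>\kappa$. The continuous function $h$ is not a polynomial, so one of its $r$th finite differences is nonzero. By homogeneity, we may take it to have step one, at some point $x_0$. The $r$th difference of $w$ with step $t$ at $1+tx_0$ then has magnitude at least $ct^\kappa$ for small $t>0$.

Let $p_K$ be the best approximation of degree $K$. The upper bound gives $\|p_{K'}-p_{2^l}\|\le C2^{-l\kappa}$ for $2^l\le K'\le2^{l+1}$. Summing Bernstein's inequality over dyadic degrees shows that $|p_K^{(r)}|\le CK^{r-\kappa}$ near 1. Consequently,

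$$ct^\kappa\le2^r\mathcal E_K(w)+Ct^rK^{r-\kappa}.$$

Take $t=t_0/K$ with $t_0$ a sufficiently small constant. ∎

**Upper bound.** Apply Theorem 2(a) with $K=\lfloor\log n/(2\log\log n)\rfloor$. Then $K!\le\sqrt n$ and $C^K=n^{o(1)}$. Lemma 4 gives the upper bound in (a).

**Two scenarios with opposite optimal decisions.** Take $P_1,P_2$ from Lemma 2. For $u\in[0,1]$, let $H_u$ put mass $1-u$ at $1/A$ and mass $u$ at $A$. Set $G_t=(1-\zeta)H_u+\zeta P_t$, where the constant $\zeta\in(0,1)$ satisfies

$$\zeta\|w\|<(1-\zeta)e^{-A^2B}\min\{|w(1/A)|,\,w(A)\}.$$

Use any construction from Appendix B, and let $\varphi_t(\theta)$ be the probability of zero reports given $\theta$ in scenario $t$. In the swapped, unbiased, and masking constructions, respectively, it equals

$$\int e^{-B\beta\theta}\,dG_{3-t}(\beta),\qquad e^{-B\theta},\qquad e^{-B}.$$

In each case $\varphi_t\ge e^{-A^2B}$, and $\varphi_t$ meets the derivative bounds of Lemma 4. Expanding the exponential also gives $\|\varphi_1-\varphi_2\|\le\tau_K(A^2B)$.

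Put $\Delta_t=\int w\varphi_t\,dG_t$. Both $\Delta_t$ are continuous in $u$, negative at $u=0$, and positive at $u=1$. Choose $u$ so that $\Delta_1=-\Delta_2=:\Delta$. Since $P_1-P_2$ annihilates polynomials of degree at most $K$, Lemma 4 gives, for large $K$,

$$\begin{aligned}2\Delta&=\zeta\int w\varphi_1\,d(P_1-P_2)+\int w(\varphi_1-\varphi_2)\,dG_2\\&\ge\zeta\big(e^{-A^2B}\mathcal E_K(w)-CK^{-\kappa-1}\big)-\|w\|\tau_K(A^2B)\ \ge\ cK^{-\kappa}.\end{aligned}$$

**From testing to regret.** All $Z_i$ are equal, so a rule makes one decision for each report count. Its regret is a sum of nonnegative terms, one per count. Let $W_0$ be the value of signaling the pairs with zero reports, and let $a\in\{0,1\}$ be the rule's decision on them. The regret is at least $(W_0)_+-aW_0$, which is 1-Lipschitz in $W_0$.

In the unbiased and masking constructions, $W_0=\Delta_t$. In the swapped construction, $W_0$ is an average of $M$ i.i.d. terms bounded by $\|w\|$ with mean $\Delta_t$, so $\mathbb E|W_0-\Delta_t|\le\|w\|/\sqrt M$. Any procedure satisfies $\mathbb P_1(a=0)+\mathbb P_2(a=1)\ge1-\mathrm{TV}$, where TV is the distance between the laws of the data it uses. Its worst-case expected regret is therefore at least

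$$cK^{-\kappa}(1-\mathrm{TV})-\|w\|/\sqrt M.\tag{14}$$

For (a), use the swapped construction with $K=\lceil2\log n/\log\log n\rceil$. For (b), use the unbiased construction with $K=\lceil2\log M/\log\log M\rceil$. In each case Lemma 3 gives $\mathrm{TV}\to0$, and the last term of (14) is negligible.

For (c), fix a sufficiently large $K>1/\epsilon$. Without trial counts, the swapped construction has $\mathrm{TV}=0$. Without report counts, use the unbiased construction. Without independence, use the masking construction. In these last two cases, $\lambda\le n^{-\epsilon}$ gives

$$\mathrm{TV}\le M\tau_K(2A\lambda)\le e^{2A}n\lambda^K\to0.$$

Thus (14) stays bounded away from zero in all three cases. ∎
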